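\documentclass{llncs}
\usepackage{url}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\shop}{\textsc{Shop}$(\beta)$\xspace}
\newcommand{\algo}{\textsc{Algorithm} $\mathcal{A}(\Lambda)$\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}

\title{Speed Scaling Breaks the Factor 2\\ for Concurrent Open Shop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bampis et al.~[Euro-Par 2014] studied the total weighted completion time of MapReduce jobs whose tasks are preassigned to speed-scalable processors with power $s^\beta$ and a common energy budget.
Without precedence constraints and release dates, this is the speed scaling version of concurrent open shop, whose approximation threshold at fixed speeds is exactly~2.
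We show that speed scaling lowers this threshold.
For every fixed $\beta>1$, we give a randomized algorithm for this version with ratio strictly below~2.
The ratio is $1.76$ for $\beta=2$ and $1.90$ for $\beta=3$, improving on $6.75$ and $5.38$, and it is $2-(2\sqrt{\pi}-o(1))/\sqrt{\beta}$ as $\beta\to\infty$.
The order of the last gain is optimal: under the Unique Games Conjecture, a ratio of $2-(4\sqrt2+o(1))/\sqrt{\beta}$ is $\mathcal{NP}$-hard to achieve.
We also prove that the problem is APX-hard for every $\beta>1$.
\end{abstract}

\section{Introduction}

A job in a data center typically consists of many tasks, each tied to the server that stores its data, and it ends when its last task ends.
Servers can also change their speed.
In the standard model~\cite{YDS}, a processor running at speed $s$ draws power $s^\beta$, where $\beta>1$ is a constant.
Bampis, Chau, Letsios, Lucarelli, Milis and Zois~\cite{BCLLMZ} combined these two features in a model for MapReduce.
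All processors draw on one energy budget, and the objective is the total weighted completion time of the jobs.

The basic case of their model has neither precedence constraints nor release dates.
At fixed speeds this case is the \emph{concurrent open shop} problem, which can be approximated within~2 and, unless $\mathcal{P}=\mathcal{NP}$, within no smaller constant.
Bampis et al.\ note that the $\mathcal{NP}$-hardness of concurrent open shop survives speed scaling.
We ask whether its inapproximability survives too:
\emph{is 2 still a barrier when the scheduler chooses the speeds, and how does the best ratio depend on~$\beta$?}

One may expect the additional decisions to make the problem harder, and the known ratios are indeed well above~2.
We prove that the opposite holds.
At fixed speeds, a single overloaded processor delays all the jobs that wait for it.
With a common budget, such a processor can be sped up at the expense of the others.
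It is therefore enough to make overloads rare, and $\beta$ determines how rare they must be.

\paragraph{Related Work.}
Several 2-approximation algorithms are known for concurrent open shop; see Mastrolilli et al.~\cite{MQSSU} and the references there.
Bansal and Khot~\cite{BK} proved hardness within $2-\varepsilon$ under the Unique Games Conjecture (UGC) of Khot~\cite{Khot}, and Sachdeva and Saket~\cite{SS} removed the conjecture from this result.
A proof of the UGC is given in the recent preprint~\cite{UGT}.
We keep the UGC as an explicit hypothesis wherever we use it.

With an energy budget, Bampis et al.~\cite{BCLLMZ} obtained constant ratios by list scheduling in order of $\alpha$-points.
For the case considered here, their ratios range from $6.75$ for $\beta=2$ to $5.38$ for $\beta=3$, and we are not aware of a published improvement.
They also gave a convex program that finds the best speeds for a prescribed order of the jobs.
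Megow and Verschae~\cite{MV} obtained a PTAS for one processor.
Kononov and Kovalenko~\cite{KK} considered energy budgets for jobs that occupy several processors simultaneously, and Vaze and Nair~\cite{VN} studied online speed scaling with MapReduce precedences.

For energy minimization, Bampis, Kononov, Letsios, Lucarelli and Sviridenko~\cite{BKLLS} introduced the independent rounding of configuration linear programs.
This method, generalized by Makarychev and Sviridenko~\cite{MS}, loses a factor $B_\beta$ in energy, where $B_\beta$ is the $\beta$-th moment of a Poisson variable of mean~1.
For our problem it gives the ratio $B_\beta^{1/(\beta-1)}$.
This is below~2 only for $\beta<2$, and it grows without bound with~$\beta$.

\paragraph{Our Results and Organization of the Paper.}
All our results concern the case without precedence constraints and release dates, which we define in Section~\ref{se:def}.
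Our algorithms are randomized: they run in expected polynomial time and always respect both the budget and the stated ratio.

Section~\ref{se:lp} contains the main algorithm.
It multiplies the completion times of a linear program by independent random factors and uses the results as deadlines.
Its ratio is below~2 for every $\beta\ge2$, at most $1.90$ for $\beta=3$, and $2-(2\sqrt\pi-o(1))/\sqrt\beta$ for large $\beta$.
Independent random choices for the jobs are familiar from the job-dependent $\alpha$-points of Goemans et al.~\cite{GQSSW}.
The difficulty here is that a processor may be overloaded at any of an unbounded number of time scales, and each overload must be repaired without much affecting the tasks of earlier scales.
In Section~\ref{se:small}, we cover $\beta<2$ by a direct application of~\cite{BKLLS,MS}, and we obtain the ratio $1.76$ for $\beta=2$ by a further smoothing argument.

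In Section~\ref{se:hard}, we prove APX-hardness for every $\beta>1$ and, under the UGC, hardness within $2-(4\sqrt2+o(1))/\sqrt\beta$.
The latter proof uses the test of Austrin and Mossel~\cite{AM}.
Its new ingredient is a pairwise independent distribution of deadlines that never overloads a processor.
Thus, assuming the UGC and $\mathcal{NP}\ne\mathcal{ZPP}$, the approximation threshold is $2-\Theta(1/\sqrt\beta)$.
Section~\ref{se:con} lists open questions.

\section{Problem Definition and Notation}\label{se:def}

There are $n$ jobs, all available at time~0, and $m$ processors.
Job $j$ has a weight $w_j>0$ and a work volume $v_{i,j}\ge0$ on each processor $i$.
If $v_{i,j}>0$, we call this work the task $T_{i,j}$.
Every job has at least one task, and sums over the jobs of a processor include only those with a task on it.
A processor executes one task at a time, non-preemptively, while tasks of the same job may run in parallel.
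The completion time $C_j$ of job $j$ is that of its last task.

We fix a rational $\beta>1$ and write $x_+=\max\{x,0\}$ and
\begin{equation*}
b=\beta-1,\qquad q=\frac{b}{\beta},\qquad \rho=(1+q)^{1/q}.
\end{equation*}
The number $\rho$ equals $9/4$ for $\beta=2$ and decreases to~2 as $\beta$ grows.
A task of volume $v$ executed at constant speed in time $p$ consumes energy $v^\beta/p^b$, and a varying speed can only consume more.
The \shop problem is to minimize $\sum_j w_jC_j$ using total energy at most a given budget $E$.
We denote its optimal value by $OPT$.
Irrational quantities are computed to a precision that is absorbed in an arbitrarily small constant $\varepsilon>0$.

For a vector $d$ of positive deadlines, let $\En_i(d)$ be the least energy with which processor $i$ can complete each task $T_{i,j}$ by time $d_j$, and let $\En(d)=\sum_i\En_i(d)$.
A corresponding schedule can be computed in polynomial time~\cite{YDS}.
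As there are no release dates, it executes the tasks in order of deadlines and needs no preemption.
Note that $\En(\lambda d)=\lambda^{-b}\En(d)$ for $\lambda>0$.
The following proposition reduces our problem to the choice of random deadlines.

\begin{proposition}\label{prop:deadlines}
Suppose that we can sample in polynomial time a vector $d$ such that $\Ex[\sum_jw_jd_j]\le A$ and $\Ex[\En(d)]\le B^bE$, for known $A$ and $B$.
Then a feasible schedule of cost at most $(1+\varepsilon)AB$ can be found in expected polynomial time.
\end{proposition}
\begin{proof}
Let $X=\sum_jw_jd_j/A$ and $Y=\En(d)/(B^bE)$.
After multiplying $d$ by $(\En(d)/E)^{1/b}$, we get a schedule of energy $E$ and of cost at most
\begin{equation*}
AB\cdot XY^{1/b}=AB\,\bigl(X^qY^{1-q}\bigr)^{1/q}\le AB\,\bigl(qX+(1-q)Y\bigr)^{1/q}.
\end{equation*}
Since $\Ex[qX+(1-q)Y]\le1$, Markov's inequality shows that the cost is at most $(1+\varepsilon)AB$ with probability at least $1-(1+\varepsilon)^{-q}$.
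We sample until this happens. \qed
\end{proof}

\section{A Linear Programming Approach}\label{se:lp}

We first extract from a linear program a target time for each job and a nominal processing time for each task.
We then advance the targets at random and bound the speed-up that each task needs.

\subsection{Discretization of Time}

Let $v_{\min}$ be the smallest volume of a task, $V$ the total volume and $w_{\min}$ the smallest weight.
In a feasible schedule, each task takes time at least $t_{\min}=(v_{\min}^\beta/E)^{1/b}$.
Executing all tasks at speed $(E/V)^{1/b}$ is feasible and ends by time $(V^\beta/E)^{1/b}$.
Hence an optimal schedule ends by time $t_{\max}=(\sum_jw_j/w_{\min})(V^\beta/E)^{1/b}$.

Choose $\eta=\Theta(\varepsilon/n)$ with $(1+\eta)^n\le1+\varepsilon$.
Let $\mathcal{G}$ consist of the points $t_{\min}(1+\eta)^\ell$, $\ell\ge0$, up to the first one beyond $(1+\varepsilon)t_{\max}$.
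Let $\mathcal{I}$ be the set of non-empty intervals $(t,t']$ with endpoints in $\mathcal{G}\cup\{0\}$.
Both sets have polynomial size.

\begin{lemma}\label{le:grid}
There is a feasible schedule of cost at most $(1+\varepsilon)OPT$ in which every task occupies an interval of $\mathcal{I}$.
\end{lemma}
\begin{proof}
Let $p_1,p_2,\ldots$ be the successive processing times on a processor in an optimal schedule.
Set $e_0=0$, let $e_\ell$ be the first point of $\mathcal{G}$ that is at least $e_{\ell-1}+p_\ell$, and execute the $\ell$-th task in $(e_{\ell-1},e_\ell]$.
No task gets shorter, so the energy does not increase.
Moreover, $e_\ell\le(1+\eta)(e_{\ell-1}+p_\ell)$, and by induction $e_\ell\le(1+\eta)^\ell(p_1+\dots+p_\ell)$. \qed
\end{proof}

\subsection{Linear Programming Relaxation}

The variable $x_{j,t}\ge0$, $t\in\mathcal{G}$, indicates that job $j$ completes at time $t$.
The variable $y_{i,j,I}\ge0$, $I\in\mathcal{I}$, indicates that $T_{i,j}$ occupies $I$.
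\begin{alignat}{2}
&(LP):\ \text{minimize }\sum_j w_j\sum_{t}t\,x_{j,t}\quad\text{subject to}\notag\\
&\sum_t x_{j,t}=1,\qquad\sum_I y_{i,j,I}=1, &\qquad&\forall T_{i,j}\label{lp:one}\\
&\sum_{I\subseteq(0,t]}y_{i,j,I}\ge\sum_{t'\le t}x_{j,t'}, &&\forall T_{i,j},\ t\in\mathcal{G}\label{lp:dom}\\
&\sum_j\sum_{I\ni t}y_{i,j,I}\le1, &&\forall i,\ t\in\mathcal{G}\label{lp:cap}\\
&\sum_{T_{i,j}}\sum_I y_{i,j,I}\,v_{i,j}^\beta\,|I|^{-b}\le E.\label{lp:en}
\end{alignat}
Since the endpoints of the intervals lie in $\mathcal{G}\cup\{0\}$, constraint~(\ref{lp:cap}) holds for all real $t>0$.

Fix an optimal solution.
By~(\ref{lp:one}), it defines a random time $D_j$ for each job and a random interval $I_{i,j}$ for each task.
For each job, we draw these from one uniform variable by inverting their distribution functions, with the intervals sorted by right endpoint.
Then~(\ref{lp:dom}) gives $I_{i,j}\subseteq(0,D_j]$.
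Different jobs are drawn independently.
We define
\begin{equation*}
\bar C_j=\Ex[D_j],\qquad c_j=\rho\,\bar C_j,\qquad p_{i,j}=\bigl(\Ex[|I_{i,j}|^{-b}]\bigr)^{-1/b},
\end{equation*}
and call $c_j$ the \emph{target} of job $j$ and $p_{i,j}$ the \emph{nominal time} of $T_{i,j}$.
By Lemma~\ref{le:grid} and~(\ref{lp:en}),
\begin{equation}\label{eq:lp}
\sum_jw_j\bar C_j\le(1+\varepsilon)OPT\qquad\text{and}\qquad\sum_{T_{i,j}}v_{i,j}^\beta/p_{i,j}^b\le E.
\end{equation}
The power mean inequality gives $p_{i,j}\le\Ex[|I_{i,j}|]\le\bar C_j$.
Hence the expected midpoint $a_{i,j}$ of $I_{i,j}$ satisfies
\begin{equation}\label{eq:mid}
a_{i,j}\le\bar C_j-p_{i,j}/2.
\end{equation}

Whenever a processor is fixed, we omit its index.
The next lemma takes the place of Queyranne's inequalities for fixed processing times~\cite{Q}.

\begin{lemma}\label{le:load}
For every processor and every $t>0$, it holds that
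\begin{equation*}
\sum_j p_j\left(2-\frac{c_j-p_j}{t}\right)_+\le t.
\end{equation*}
\end{lemma}
\begin{proof}
The function $\psi(s)=(1+q(1-\rho s/t))_+$ is convex, and
$\int_0^\infty\psi^{1/q}=(t/\rho)(1+q)^{1/q}=t$.
For an interval $I$ with midpoint $a$, convexity and H\"older's inequality give
\begin{equation*}
\psi(a)\le\frac1{|I|}\int_I\psi\le|I|^{-q}\left(\int_I\psi^{1/q}\right)^q.
\end{equation*}
Put $I=I_j$ and take expectations.
We apply Jensen's inequality on the left, and H\"older's inequality with exponents $\beta$ and $1/q$ on the right.
As $q\beta=b$, we get
$\psi(a_j)\le p_j^{-q}\bigl(\Ex\int_{I_j}\psi^{1/q}\bigr)^q$.
By~(\ref{lp:cap}),
\begin{equation*}
\sum_jp_j\,\psi(a_j)^{1/q}\le\sum_j\Ex\int_{I_j}\psi^{1/q}\le\int_0^\infty\psi^{1/q}=t.
\end{equation*}
Bernoulli's inequality gives $\psi(a_j)^{1/q}\ge(2-\rho a_j/t)_+$.
Finally, $\rho a_j\le c_j-p_j$ by~(\ref{eq:mid}) and $\rho\ge2$. \qed
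\end{proof}

\subsection{The Algorithm}

By Lemma~\ref{le:load}, the nominal times meet all the targets.
This only gives the ratio $\rho>2$, but the lemma leaves two kinds of slack.
If a processor has few large tasks, the term $p_j/t$ is significant.
If it has many small tasks, their targets are unlikely to be all advanced together.
We use one distribution that exploits both.

Let $\Lambda\ge\max\{20,b\}$ and $\kappa=(\Lambda-8)/4$, and define
\begin{equation*}
F(\delta)=(1-\delta)\,e^{-\kappa\delta^2},\qquad0\le\delta\le1.
\end{equation*}

\begin{algorithm}
\algo
\begin{algorithmic}[1]
\STATE Solve (LP) and compute the targets $c_j$.
\FOR{each job $j$, independently}
\STATE Draw $\Delta_j\in[0,1]$ with $\Pr[\Delta_j\ge\delta]=F(\delta)$ and set $d_j=c_j/(1+\Delta_j)$.
\ENDFOR
\STATE Compute a minimum energy schedule for the deadlines $d$.
\STATE Rescale time so that the energy equals $E$.
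\STATE Repeat Lines 2--5 as in Proposition~\ref{prop:deadlines}.
\end{algorithmic}
\end{algorithm}

The choice of $F$ is explained by the following technical lemma, whose analogue for $\kappa=0$ is Hoeffding's lemma.

\begin{lemma}\label{le:mgf}
For $0<\delta<1$ and $y\ge0$, it holds that
\begin{equation*}
\ln\bigl(1-F(\delta)+F(\delta)e^y\bigr)\le(1-\delta)y+y^2/\Lambda.
\end{equation*}
\end{lemma}
\begin{proof}
Write $F=F(\delta)$ and $a=1-\delta$, and let $\KL(u\|a)=u\ln\frac ua+(1-u)\ln\frac{1-u}{1-a}$.
The left-hand side equals $uy-\KL(u\|F)$ for $u=Fe^y/(1-F+Fe^y)$.
If $u\le a$, we are done because $\KL\ge0$.

Let $u>a$.
The function $x\mapsto\KL(x\|F)-\KL(x\|a)$ is affine, is non-negative at $x=a$, and equals $\kappa\delta^2$ at $x=1$.
Its value at $u$ is thus at least $\kappa\delta(u-a)\ge\kappa(u-a)^2$.
Pinsker's inequality $\KL(u\|a)\ge2(u-a)^2$ then gives $\KL(u\|F)\ge\frac\Lambda4(u-a)^2$.
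Hence
\begin{equation*}
uy-\KL(u\|F)\le ay+(u-a)y-\tfrac\Lambda4(u-a)^2\le ay+y^2/\Lambda,
\end{equation*}
as claimed. \qed
\end{proof}

Fix a processor.
We could repair an overload at time $t$ by speeding up all earlier tasks uniformly.
However, an early task would then pay for the worst overload among all later time scales.
To avoid this, we use the weights and the weighted load
\begin{equation*}
\omega_j(t)=\max\{1,\,2-c_j/t\},\qquad L(t)=\sum_{j:\,d_j\le t}p_j\,\omega_j(t).
\end{equation*}
Both are non-decreasing in $t$.
A task that is due long before $t$ is counted almost twice in $L(t)$, and in return it will be almost exempt from the repair at $t$.

\begin{lemma}\label{le:moment}
For every $t>0$, it holds that $L(t)\le2t$ and $\Ex[L(t)^\Lambda]\le t^\Lambda$.
\end{lemma}
\begin{proof}
If $d_j\le t$, then $c_j\le2t$ and so $\omega_j(t)\le2-c_j/(2t)$.
The first claim follows from Lemma~\ref{le:load} applied at time $2t$.

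For the second claim, let $L_j$ be the contribution of job $j$ to $L(t)$.
We show that
\begin{equation}\label{eq:job}
\ln\Ex\bigl[e^{\Lambda L_j/t}\bigr]\le\frac{\Lambda p_j}{t}\left(2-\frac{c_j-p_j}{t}\right)_+.
\end{equation}
If $c_j\le t$, then $L_j=p_j(2-c_j/t)$.
If $c_j\ge2t$, then $L_j=0$ almost surely.
In both cases~(\ref{eq:job}) is immediate.
Otherwise $c_j=(1+\delta)t$ with $0<\delta<1$, and $L_j$ is $p_j$ with probability $F(\delta)$ and 0 with the remaining probability.
Then~(\ref{eq:job}) is Lemma~\ref{le:mgf} with $y=\Lambda p_j/t$.

By independence, (\ref{eq:job}) and Lemma~\ref{le:load}, we have $\Ex[e^{\Lambda L(t)/t}]\le e^\Lambda$.
It remains to use $x^\Lambda\le e^{\Lambda(x-1)}$ with $x=L(t)/t$. \qed
\end{proof}

We define the \emph{speed-up} of the task of job $j$ as
\begin{equation*}
M_j=\sup_{t\ge d_j}\frac{L(t)}{t\,\omega_j(t)}.
\end{equation*}

\begin{lemma}\label{le:speedup}
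If the tasks are executed in order of deadlines with processing times $p_j/M_j$, then all deadlines are met.
Moreover, $\Ex[M_j^\Lambda]\le\Lambda\ln2+4$ for every $j$.
\end{lemma}
\begin{proof}
For every $t$ with $L(t)>0$ we have
\begin{equation*}
\sum_{j:\,d_j\le t}\frac{p_j}{M_j}\le\sum_{j:\,d_j\le t}\frac{p_j\,t\,\omega_j(t)}{L(t)}=t,
\end{equation*}
which proves the first claim.

Fix $j$, and let $c=c_j$, $T=\Lambda c$ and $h(t)=(t\,\omega_j(t))^{-\Lambda}$.
The function $h$ is decreasing.
Since $d_j\ge c/2$, we have $M_j^\Lambda\le\sup_{t\ge c/2}L(t)^\Lambda h(t)$.
For $t\ge T$, the bound $L(t)\le2t$ gives
\begin{equation*}
L(t)^\Lambda h(t)\le\left(1-\frac1{2\Lambda}\right)^{-\Lambda}\le\left(\frac{40}{39}\right)^{20}<1.7.
\end{equation*}
For $c/2\le t\le T$, we write $h(t)=h(T)+\int_t^T|h'|$ and use the monotonicity of $L$ to get
\begin{equation*}
L(t)^\Lambda h(t)\le L(T)^\Lambda h(T)+\int_{c/2}^TL(s)^\Lambda\,|h'(s)|\,ds.
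\end{equation*}
The right-hand side does not depend on $t$.
By Lemma~\ref{le:moment}, integration by parts and the substitution $u=c/s$, its expectation is at most
\begin{align*}
T^\Lambda h(T)+\int_{c/2}^Ts^\Lambda|h'(s)|\,ds
&=1+\Lambda\int_{c/2}^T\omega_j(s)^{-\Lambda}\,\frac{ds}{s}\\
&=1+\Lambda\ln2+\Lambda\int_{1/\Lambda}^1(2-u)^{-\Lambda}\,\frac{du}{u}.
\end{align*}
Consider the last term, and recall that $\Lambda\ge20$.
On $[1/2,1]$ we have $1/u\le(2-u)^2$, so this range contributes at most $\Lambda/(\Lambda-3)<1.18$.
The range $[1/\Lambda,1/2]$ contributes at most $\Lambda(2/3)^\Lambda\ln(\Lambda/2)<0.02$.
Altogether, $\Ex[M_j^\Lambda]\le1.7+1+\Lambda\ln2+1.2$. \qed
\end{proof}

The expected relative advance of a deadline is
\begin{equation*}
G(\kappa)=1-\Ex\left[\frac1{1+\Delta_j}\right]=\int_0^1\frac{1-\delta}{(1+\delta)^2}\,e^{-\kappa\delta^2}\,d\delta.
\end{equation*}

\begin{theorem}\label{thm:main}
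For $\Lambda\ge\max\{20,\beta-1\}$ and every $\varepsilon>0$, \algo achieves the ratio $(1+\varepsilon)R$ for \shop, where
\begin{equation*}
R=\rho\,(1-G(\kappa))\,(\Lambda\ln2+4)^{1/\Lambda}.
\end{equation*}
\end{theorem}
\begin{proof}
We have $\Ex[d_j]=\rho(1-G(\kappa))\bar C_j$.
In the schedule of Lemma~\ref{le:speedup}, a task consumes energy $M_j^b\,v_j^\beta/p_j^b$.
Since $b\le\Lambda$, Jensen's inequality gives $\Ex[M_j^b]\le(\Lambda\ln2+4)^{b/\Lambda}$.
Summing over all tasks and using~(\ref{eq:lp}), we get $\Ex[\En(d)]\le(\Lambda\ln2+4)^{b/\Lambda}E$.
Proposition~\ref{prop:deadlines} and~(\ref{eq:lp}) give the ratio, after rescaling $\varepsilon$. \qed
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $\Lambda=\max\{20,\beta-1\}$.
Then $R<0.88\rho\le1.98$ for $2\le\beta\le21$, and $R\le2\exp(-0.1/\sqrt{\beta-1})$ for $\beta>21$.
As $\beta\to\infty$, it holds that $R=2-(2\sqrt\pi-o(1))/\sqrt\beta$.
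\end{corollary}
\begin{proof}
For $\Lambda=20$ we have $\kappa=3$.
Numerical evaluation gives $G(3)=0.2388\ldots$ and $(20\ln2+4)^{1/20}=1.1550\ldots$, so $R<0.88\rho$.

The function $g(\delta)=(1-\delta)_+/(1+\delta)^2$ is non-increasing and $g(0)=1$.
Hence
\begin{equation*}
\sqrt\kappa\,G(\kappa)=\int_0^\infty g(x/\sqrt\kappa)\,e^{-x^2}dx
\end{equation*}
increases with $\kappa$ and tends to $\sqrt\pi/2$.
Now let $\Lambda=b>20$, so that $3<\kappa<b/4$.
Then $G(\kappa)\ge G(3)\sqrt{3/\kappa}\ge0.82/\sqrt b$.
Also, $\Lambda\ln2+4\le b$ and
\begin{equation*}
\ln\rho=\frac\beta b\left(\ln2+\ln\Bigl(1-\frac1{2\beta}\Bigr)\right)\le\ln2+\frac{0.2}{b}.
\end{equation*}
Since $(0.2+\ln b)/\sqrt b\le0.72$ for $b\ge20$, we obtain
\begin{equation*}
\ln\frac R2\le\frac{0.2+\ln b}{b}-\frac{0.82}{\sqrt b}\le-\frac{0.1}{\sqrt b}.
\end{equation*}
Finally, $G(\kappa)=(1+o(1))\sqrt{\pi/b}$, while the product of the other two factors of $R$ is $2+O((\ln b)/b)$. \qed
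\end{proof}

All processors follow the same order of the jobs in the resulting schedule.
The guarantee therefore also holds if this order is handed to the convex program of~\cite{BCLLMZ}, which can only improve the speeds.

\section{A Direct Rounding Approach for Small Exponents}\label{se:small}

For $\beta\le2$, we use the random times $D_j$ themselves and not only their means.
Fix a processor, and let $f_j$ be the function equal to $v_j/|I_j|$ on $I_j$ and to 0 elsewhere.
Then $\Ex\int f_j^\beta=v_j^\beta/p_j^b$.
We will use the following fact about an arbitrary real function $S$:
\begin{equation}\label{eq:profile}
\text{if }\int_0^tS\ge\sum_{j:\,d_j\le t}v_j\text{ for all }t,\quad\text{then}\quad\En_i(d)\le\int_0^\infty|S|^\beta.
\end{equation}
Indeed, it suffices to execute the tasks in order of deadlines at speed $|S(t)|$.

\subsection{Exponents Below 2}

Makarychev and Sviridenko~\cite[Theorem~1.2]{MS} proved the following inequality.
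If $X_1,\ldots,X_n$ are independent and non-negative, and $Y_1,\ldots,Y_n$ have the same marginal distributions but are arbitrarily dependent, then
$\Ex[(\sum X_j)^\beta]\le B_\beta\,\Ex[(\sum Y_j)^\beta]$.
Here $B_\beta=\Ex[P^\beta]$ for a Poisson variable $P$ of mean~1.

\begin{proposition}\label{prop:bell}
For $1<\beta<2$ and every $\varepsilon>0$, there is a randomized $(1+\varepsilon)B_\beta^{1/b}$-approximation algorithm for \shop, and $B_\beta^{1/b}<2$.
\end{proposition}
\begin{proof}
Take $d_j=D_j$ and $S=\sum_jf_j$ in~(\ref{eq:profile}).
By~(\ref{lp:cap}), for each $t$ there are variables $Y_j$, distributed as $f_j(t)$, of which at most one is non-zero.
Hence $\Ex[S(t)^\beta]\le B_\beta\sum_j\Ex[f_j(t)^\beta]$.
Integrating and summing over the processors gives $\Ex[\En(d)]\le B_\beta E$, and Proposition~\ref{prop:deadlines} applies.
Finally, $B_\beta=\Ex[(1+P)^b]<2^b$ by strict concavity. \qed
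\end{proof}

\subsection{Quadratic Power}

Since $B_2=2$, the above rounding stops exactly at the barrier for $\beta=2$.
We reduce its variance by giving every task some additional time.

\begin{theorem}\label{thm:two}
There is a randomized $1.76$-approximation algorithm for \textsc{Shop}$(2)$.
\end{theorem}
\begin{proof}
Let $\theta_j=\bar C_j/7$ and $d_j=D_j+\theta_j$.
On a fixed processor, extend $I_j$ to the right by $\theta_j$, and let $f_j^+$ spread the volume $v_j$ uniformly over the extended interval.
This interval ends by time $d_j$.
Define
\begin{equation*}
g=\sum_j\Ex[f_j],\qquad S=g+\sum_j\bigl(f_j^+-\Ex[f_j^+]\bigr).
\end{equation*}
As $\int_0^tf_j\ge\int_0^tf_j^+$ for all $t$, we have $\int_0^tS\ge\sum_j\int_0^tf_j^+$, and so~(\ref{eq:profile}) applies.
By independence,
\begin{equation}\label{eq:var}
\Ex[\En_i(d)]\le\int g^2+\sum_j\left(\Ex\int(f_j^+)^2-\int\bigl(\Ex[f_j^+]\bigr)^2\right).
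\end{equation}
The Cauchy--Schwarz inequality and~(\ref{lp:cap}) give $g(t)^2\le\sum_j\Ex[f_j(t)^2]$.
Hence $\int g^2\le\sum_jv_j^2/p_j$.

Consider the term of job $j$ in~(\ref{eq:var}).
Since $\Ex[1/|I_j|]=1/p_j$ and $x\mapsto x/(1+\theta_jx)$ is concave,
\begin{equation*}
\Ex\int(f_j^+)^2=\Ex\left[\frac{v_j^2}{|I_j|+\theta_j}\right]\le\frac{v_j^2}{p_j+\theta_j}.
\end{equation*}
The function $\Ex[f_j^+]$ has mass $v_j$ and center of mass $a=a_j+\theta_j/2$.
By~(\ref{eq:mid}), $a\le(15\theta_j-p_j)/2$.
The integral of $\Ex[f_j^+]$ against $(3a-t)_+$ is at least $2av_j$, while $\int_0^\infty(3a-t)_+^2dt=9a^3$.
By the Cauchy--Schwarz inequality,
\begin{equation*}
\int\bigl(\Ex[f_j^+]\bigr)^2\ge\frac{4v_j^2}{9a}\ge\frac{8v_j^2}{9(15\theta_j-p_j)}.
\end{equation*}
With $x=p_j/\theta_j\in(0,7]$, the term of job $j$ is thus at most $v_j^2/p_j$ times
\begin{align*}
\frac{x}{x+1}-\frac{8x}{9(15-x)}
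&=\frac{17}9-\left(\frac1{x+1}+\frac{40/3}{15-x}\right)\\
&\le\frac{17}9-\frac{(1+\sqrt{40/3})^2}{16}<0.537,
\end{align*}
again by the Cauchy--Schwarz inequality.
Therefore $\Ex[\En(d)]\le1.537E$ and $\Ex[d_j]=\frac87\bar C_j$.
As $\frac87\cdot1.537<1.757$, Proposition~\ref{prop:deadlines} completes the proof. \qed
\end{proof}

Table~\ref{tbl} compares the guarantees of Corollary~\ref{cor:ratio} and Theorem~\ref{thm:two} with the earlier ones.

\begin{table}[htb]
\begin{center}
\begin{tabular}{l||c|c|c|c|c|c}
$\beta$ & 2 & 2.2 & 2.4 & 2.6 & 2.8 & 3\\
\hline\hline
Bampis et al.~\cite{BCLLMZ} & 6.75 & 6.29 & 5.97 & 5.72 & 5.53 & 5.38\\
This paper (randomized) & 1.76 & 1.96 & 1.94 & 1.92 & 1.91 & 1.90
\end{tabular}
\end{center}
\caption{Ratios without precedence constraints and release dates.}
\label{tbl}
\end{table}

\section{Hardness of Approximation}\label{se:hard}

As in the reductions for fixed speeds~\cite{MQSSU,BK,SS}, the jobs will be the vertices of a hypergraph and the processors will be its edges.
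Our lower bounds carry over to the general model of~\cite{BCLLMZ}, by giving each job a Reduce task of volume zero on an additional processor.

\subsection{Every Exponent}

Petrank~\cite{P} proved that, for some $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a $\gamma$-fraction of the edges monochromatic.

\begin{proposition}\label{prop:apx}
For every $\beta>1$, it is $\mathcal{NP}$-hard to approximate \shop within some constant greater than~1.
\end{proposition}
\begin{proof}
For one processor with three tasks of unit volume, let $\Phi(d)=d_1+d_2+d_3+\En(d)/b$.
Let $p_\ell$ be the processing time of the $\ell$-th task from the end in a minimum energy schedule for $d$.
Then $\Phi(d)\ge\sum_{\ell=1}^3(\ell p_\ell+p_\ell^{-b}/b)$, with equality only if $d$ is the vector of completion times.
The $\ell$-th term has the unique minimizer $p_\ell=\ell^{-1/\beta}$ (compare~\cite{MV}).
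Thus the minimizers of $\Phi$ are exactly the permutations of one vector $t_1<t_2<t_3$.
At these points, both the sum of the deadlines and the energy equal $K=1+2^q+3^q$.

Color each positive number by the index of a nearest $t_\ell$.
The function $\Phi$ is continuous and tends to infinity when a coordinate tends to $0$ or to $\infty$.
Triples with a repeated color are bounded away from its minimizers.
Hence there is a constant $\zeta>0$ such that $\Phi\ge K+K/b+\zeta$ on all such triples.

Given a graph with $m$ edges and no isolated vertex, create a job for each vertex, with weight equal to its degree, and a job of weight~1 for each edge.
Each edge also gets a processor, with unit tasks of its own job and of the jobs of its two endpoints.
Let $E=mK$.
A proper 3-coloring gives a feasible schedule of cost $mK$.
In the other case, any feasible schedule has a repeated color among the three job completion times of at least $\gamma m$ processors.
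Summing $\Phi$ over the processors shows that its cost is at least $m(K+K/b+\gamma\zeta)-E/b=m(K+\gamma\zeta)$.
A constant gap remains if $K$ is rounded up in the budget to a close enough rational. \qed
\end{proof}

\subsection{Large Exponents}

At fixed speeds it suffices that every large set of jobs contains one edge.
Here we need it to contain about as many edges as a random set would.
This calls for pairwise independent deadlines in the intended schedule.
On the other hand, even a rare overload is expensive when $\beta$ is large.
The following distribution meets both requirements.

\begin{lemma}\label{le:pairwise}
Let $k\ge3$ and $\Omega=\{2,\ldots,k\}$.
There is a random vector $(X_1,\ldots,X_k)\in\Omega^k$, with rational probabilities, whose coordinates are uniform and pairwise independent, and such that $k$ unit tasks with deadlines $X_1,\ldots,X_k$ can always be completed at speed~1.
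\end{lemma}
\begin{proof}
Let $\sigma$ be a uniform permutation of $\{1,\ldots,k\}$.
Independently, draw $\tau\in\Omega$ with $\Pr[\tau\le s]=\frac{k(s-1)}{(k-1)s}$ for $s=1,\ldots,k$.
Set $X_a=\max\{\sigma(a),\tau\}$.
Completing task $a$ at time $\sigma(a)$ meets all deadlines.
For $a\ne a'$ and integers $1\le s\le t\le k$,
\begin{equation*}
\Pr[X_a\le s,\,X_{a'}\le t]=\Pr[\tau\le s]\cdot\frac{s(t-1)}{k(k-1)}=\frac{s-1}{k-1}\cdot\frac{t-1}{k-1},
\end{equation*}
which gives both uniformity and pairwise independence. \qed
\end{proof}

A \emph{unique game} is a biregular bipartite graph on vertex sets $U$ and $Z$, with a permutation $\pi_{uz}$ of $\{1,\ldots,N\}$ on each edge.
A labeling $\lambda$ satisfies the edge $uz$ if $\lambda(u)=\pi_{uz}(\lambda(z))$.
The UGC~\cite{Khot,KR} states that for every $\eta>0$ there is an $N$ for which it is $\mathcal{NP}$-hard to distinguish games where a $(1-\eta)$-fraction of the edges can be satisfied from games where at most an $\eta$-fraction can.

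For $g:\Omega^N\to[0,1]$, let $\Inf_\ell^{\le D}(g)$ be the degree-$D$ influence of coordinate $\ell$ under the uniform measure.
We use the standard facts that it is convex in $g$, is at most~1, and sums over $\ell$ to at most $D$.
We also use the following result of Mossel~\cite{M}, a special case of~\cite[Theorem~2.5]{AM}.

\begin{lemma}[\cite{M}]\label{le:mossel}
Let $\nu$ be a pairwise independent distribution on $\Omega^k$ with uniform marginals and full support.
For every $\varepsilon>0$ there are $\xi>0$ and $D$ such that the following holds for all $N$.
Draw $x_1,\ldots,x_k\in\Omega^N$ so that the $N$ columns $(x_1(\ell),\ldots,x_k(\ell))$ are independent with distribution $\nu$.
If $g:\Omega^N\to[0,1]$ has $\Inf_\ell^{\le D}(g)<\xi$ for all $\ell$, then
$\Ex[\prod_ag(x_a)]\ge(\Ex[g])^k-\varepsilon$.
\end{lemma}

\begin{theorem}\label{thm:hard}
Assume the UGC.
For every $\beta>1$ and every integer $k\ge3$, it is $\mathcal{NP}$-hard to approximate \shop within any constant smaller than
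\begin{equation*}
\frac{2}{\bigl(1+\frac2k\bigr)\bigl(1+\frac{k}{\beta-1}\bigr)},
\end{equation*}
even if all weights are equal.
\end{theorem}
\begin{proof}
Fix a small rational $\varepsilon>0$ and a rational $0<\gamma\le\varepsilon k^{-b}/2$.
Let $\nu$ follow the distribution of Lemma~\ref{le:pairwise} with probability $1-\gamma$, and the uniform distribution on $\Omega^k$ otherwise.
Take $\xi$ and $D$ from Lemma~\ref{le:mossel}.
Choose $\eta>0$ with $k\eta\le\varepsilon k^{-b}/2$ and $\eta<\varepsilon\xi^2/(4D)$.

Given a unique game, we use the test of~\cite{AM} without folding, as in~\cite{AH}.
The jobs are the pairs $(z,x)\in Z\times\Omega^N$, with equal weights summing to~1.
A random processor is generated as follows.
Pick a uniform $u\in U$, independent uniform neighbors $z_1,\ldots,z_k$ of $u$, and $x_1,\ldots,x_k$ as in Lemma~\ref{le:mossel}.
For each $a$, the processor gets one unit of work of the job $(z_a,x_a\circ\pi_{uz_a})$.
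Units of the same job are merged into one task.
We create processors for all outcomes, in numbers proportional to their probabilities.
As $k$, $N$ and $\nu$ are fixed, the number $m$ of processors is polynomial.
The budget is $E=(1+\varepsilon)km$.

Suppose first that a labeling $\lambda$ satisfies a $(1-\eta)$-fraction of the edges.
Give job $(z,x)$ the deadline $x(\lambda(z))$.
The average deadline is $(k+2)/2$.
If all $k$ edges $uz_a$ of a processor are satisfied, then its deadlines are $x_1(\lambda(u)),\ldots,x_k(\lambda(u))$, which have distribution $\nu$.
Hence all but a $(k\eta+\gamma)$-fraction of the processors can meet their deadlines at speed~1, using energy $k$ each.
The others can do so at speed $k$, using energy $k^\beta$ each.
As $k\eta+\gamma\le\varepsilon k^{-b}$, the budget is respected and $OPT\le(k+2)/2$.

Suppose now that no labeling satisfies more than an $\eta$-fraction of the edges.
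Let $J$ be a set containing at least an $s$-fraction of the jobs.
We claim that at least $(s^k-2\varepsilon)m$ processors have all their jobs in $J$.

Let $f_z(x)$ be the indicator of $(z,x)\in J$, and let $g_u(x)$ be the average of $f_z(x\circ\pi_{uz})$ over the neighbors $z$ of $u$.
The fraction of processors in question is $\Ex_u\Ex[\prod_ag_u(x_a)]$.
Call $u$ \emph{influential} if $\Inf^{\le D}_\ell(g_u)\ge\xi$ for some $\ell$, and label it by such an $\ell$.
By convexity, at least a $(\xi/2)$-fraction of its neighbors $z$ satisfy $\Inf^{\le D}_{\pi_{uz}^{-1}(\ell)}(f_z)\ge\xi/2$.
Each $f_z$ has at most $2D/\xi$ coordinates of degree-$D$ influence at least $\xi/2$, and we label $z$ by a random one of them, if there is any.
If an $\varepsilon$-fraction of $U$ were influential, the expected fraction of satisfied edges would be at least $\varepsilon\xi^2/(4D)>\eta$, which is impossible.
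So Lemma~\ref{le:mossel} applies to all but an $\varepsilon$-fraction of $U$.
By Jensen's inequality and biregularity,
\begin{equation*}
\Ex_u\Ex\Bigl[\prod_ag_u(x_a)\Bigr]\ge\Ex_u\bigl[(\Ex[g_u])^k\bigr]-2\varepsilon\ge s^k-2\varepsilon,
\end{equation*}
which proves the claim.

In a feasible schedule, let $Q(s)$ be the first time by which an $s$-fraction of the jobs is complete.
By the claim, at least $(s^k-2\varepsilon)m$ processors have executed work $k$ by time $Q(s)$.
Each of them has consumed energy at least $k^\beta/Q(s)^b$.
Hence $(s^k-2\varepsilon)\,k^\beta/Q(s)^b\le(1+\varepsilon)k$, and the cost of the schedule is
\begin{equation*}
\int_0^1Q(s)\,ds\ge k\int_0^1\left(\frac{(s^k-2\varepsilon)_+}{1+\varepsilon}\right)^{1/b}ds.
\end{equation*}
As $\varepsilon\to0$, the right-hand side tends to $k/(1+k/b)$.
Dividing by $(k+2)/2$ gives the stated gap. \qed
\end{proof}

For $k=\lceil\sqrt{2b}\,\rceil$, the bound of Theorem~\ref{thm:hard} is $2-4\sqrt2/\sqrt\beta+O(1/\beta)$.
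Together with Corollary~\ref{cor:ratio} and Propositions~\ref{prop:bell} and~\ref{prop:apx}, this answers our question.

\begin{theorem}
Let $r(\beta)$ be the infimum of the ratios achievable for \shop by zero-error algorithms running in expected polynomial time.
Then $r(\beta)<2$ for every $\beta>1$.
If $\mathcal{NP}\ne\mathcal{ZPP}$, then $r(\beta)>1$.
If in addition the UGC holds, then, as $\beta\to\infty$,
\begin{equation*}
2-\frac{4\sqrt2+o(1)}{\sqrt\beta}\ \le\ r(\beta)\ \le\ 2-\frac{2\sqrt\pi-o(1)}{\sqrt\beta}.
\end{equation*}
\end{theorem}

\section{Conclusions}\label{se:con}

Under a common energy budget, concurrent open shop has a randomized approximation ratio below~2 for every exponent $\beta>1$.
Assuming the UGC and $\mathcal{NP}\ne\mathcal{ZPP}$, the best possible gain over~2 has order $1/\sqrt\beta$.
The constants $2\sqrt\pi\approx3.54$ and $4\sqrt2\approx5.66$ do not match, and for $\beta\in[2,3]$ our only lower bound is APX-hardness.
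Determining $r(2)$ and $r(3)$ is therefore open.
Our algorithms do not handle release dates or the precedence constraints between Map and Reduce tasks, and it would be interesting to know whether a ratio below~2 remains possible with either of them.

\end{document}
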